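# Order One Convergence of the Spectrum in the Numerical Solution of Free Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free Euler–Maruyama method (fEMM) for self-adjoint free stochastic differential equations (fSDEs). The coefficients are scalar functions, Lipschitz on an interval whose interior contains the spectrum of the solution. For a single diffusion term we prove that fEMM approximates all quantiles of the spectral distribution uniformly with order one. No further smoothness, no ellipticity and no regularity of the initial distribution are needed. For several diffusion terms the same holds under a structural condition, which is satisfied for instance if the diffusion kernel has no zero on the diagonal. It follows that fEMM has weak order one for Lipschitz test functions, that its spectrum converges with order one and that, in a factor, it converges with order one in operator norm after a unitary conjugation. Examples show that the order is optimal and that neither the conjugation nor the structural condition can be omitted.

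**AMS Codes** 46L53, 46L54, 60H10, 65C30

## 1 Introduction

Many diffusions of large random matrices are described in the limit by a free stochastic differential equation

$$dX_t=a(X_t)\,dt+\sum_{i=1}^d b^i(X_t)\,dW_t\,c^i(X_t).\tag{1.1}$$

Here $W$ is a free Brownian motion and $X_t$ is a self-adjoint element of a von Neumann algebra with trace $\varphi$. Such equations were studied by Biane and Speicher [5], [6] and by Kargin [11]. Well-posedness for locally Lipschitz scalar coefficients is due to Jekel, Kemp and Nikitopoulos [10], see also [19]. What one usually wants to compute is the spectral distribution of $X_t$ and its support.

Schlüchtermann and Wibmer [15] introduced fEMM, with step size $h$, and proved strong order $\frac12$. Their weak convergence theorem [15, Theorem 6.3] states order one for $d=1$, coefficients in the Wiener space $W_3(\mathbb R)$ and test functions in $W_2(\mathbb R)$. Strong order $\frac12$ was later obtained for theta methods [14], and for fEMM in operator norm when the coefficients are locally operator Lipschitz [16], see also [19]. Strong order one is available for other schemes, namely Milstein-type methods [16] and an implicit method for the free CIR equation [13]. For the spectrum of fEMM these works give the rate $h^{1/2}$, and only for operator Lipschitz coefficients. We know of no better rate in the literature.

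In this paper we prove that

$$\max_k\ \sup_{0<p<1}\big|q_{X_{kh}}(p)-q_{\overline X_k}(p)\big|\le Ch,\tag{1.2}$$

where $\overline X_k$ is the fEMM approximation and $q_Y$ is the quantile function of the spectral distribution of $Y$. We assume that the coefficients are Lipschitz on an interval whose interior contains the spectrum of the solution. For $d>1$ we also assume condition (A3) of Section 3.

This strengthens the weak convergence theorem of [15] in two ways. The coefficients need only be Lipschitz. The error is measured in the $\infty$-Wasserstein distance, which controls all Lipschitz test functions, the edges of the spectrum and isolated eigenvalues of arbitrarily small weight. The argument in [15] factorizes traces of products whose factors need not be free, and we do not use it. For comparison, Alfonsi, Jourdain and Kohatsu-Higa [2] bound the $p$-Wasserstein error, $p<\infty$, of the marginals of the classical Euler scheme by $Ch\sqrt{\log(1/h)}$ for smooth elliptic scalar diffusions.

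The proof uses several known ideas. One Euler step adds an operator-valued semicircular element, so its resolvent solves a quadratic vector equation ([17], [12], [1]). We follow this resolvent along a discrete version of the complex characteristics known from Biane's subordination [4] and from Dyson Brownian motion ([9], [18]). Formula (4.4) is a free counterpart of Gyöngy's Markovian projection [7]. A different approach to the stability of Dyson-type equations, by viscosity solutions, is found in [3]. The main new ingredient is Proposition 5.1, a square summability estimate along the characteristics which is uniform up to the real axis and in the initial distribution. We combine it with an interpolation between a coarse and a fine time grid.

Sections 2 and 3 fix the setting. Section 4 analyzes one Euler step and Section 5 a sequence of steps. The convergence results are in Section 6 and the examples in Section 7.

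## 2 Free Stochastic Calculus

### 2.1 Free Probability Theory

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$. We write $\|\cdot\|$ for the operator norm, $\|Y\|_2=\varphi(Y^*Y)^{1/2}$, and $\mu_Y$ for the spectral distribution of $Y\in\mathcal A^{sa}$. The trace preserving conditional expectations onto a subalgebra $\mathcal C$ and onto the algebra generated by $Y$ are denoted by $E_{\mathcal C}$ and $E[\,\cdot\mid Y]$.

For a probability measure $\nu$ on $\mathbb R$ and $z\in\mathbb C^+$ let $G_\nu(z)=\int(x-z)^{-1}d\nu$ be the Cauchy transform, and put

$$I_\nu(z)=\operatorname{Im}G_\nu(z),\qquad N_\nu(z)=\int\frac{d\nu}{|x-z|},\qquad R_\nu(z)=\frac{\operatorname{Im}z}{I_\nu(z)}=\Big(\int\frac{d\nu}{|x-z|^2}\Big)^{-1}.$$

By the Cauchy–Schwarz inequality,

$$I_\nu\le|G_\nu|\le N_\nu\le R_\nu^{-1/2}.\tag{2.1}$$

For real $u\in L^\infty(\nu)$ we use the weighted average

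$$\langle u\rangle_{\nu,z}=\frac1{I_\nu(z)}\operatorname{Im}\int\frac{u(x)}{x-z}\,d\nu .$$

If $\nu$ has a density, Fatou's theorem gives $\langle u\rangle_{\nu,x+iy}\to u(x)$ as $y\downarrow0$ for $\nu$-a.e. $x$. In that case

$$\|u\|_{L^\infty(\nu)}=\sup_{z\in\mathbb C^+}|\langle u\rangle_{\nu,z}|.\tag{2.2}$$

Let $S$ be a standard semicircular element, free from an algebra containing $P_0,\dots,P_n$. The moment formula in terms of non-crossing pairings [12] gives

$$\varphi(SP_0SP_1\cdots SP_n)=\sum_{l=1}^n\varphi(P_0S\cdots SP_{l-1})\,\varphi(P_lS\cdots SP_n).\tag{2.3}$$

Finally, let $f'\in C_c^\infty(\mathbb R)$. Fourier inversion and Duhamel's formula show that $Y\mapsto f(Y)$ is Lipschitz and $C^1$ in operator norm on $\mathcal A^{sa}$. Together with traciality they give, for a $C^1$ curve $Y=Y(\lambda)$ and bounded Borel $\psi$,

$$\varphi\Big(\psi(Y)\frac{d}{d\lambda}f(Y)\Big)=\int\psi f'u\,d\mu_Y,\qquad\text{where }u(Y)=E[\dot Y\mid Y].\tag{2.4}$$

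### 2.2 Free Brownian Motion and Stochastic Integration

Let $(\mathcal A_t)$ be a filtration. A free Brownian motion is an adapted self-adjoint process with $W_0=0$ whose increments $W_t-W_r$, $r<t$, are centered semicircular with variance $t-r$ and free from $\mathcal A_r$. From [5] we use the product rule $dW\,P\,dW=\varphi(P)\,dt$ and the isometry

$$\Big\langle\int P\,dW\,Q,\int P'\,dW\,Q'\Big\rangle_{L_2(\varphi)}=\int\varphi(P'^*P)\,\varphi(Q'^*Q)\,dt.\tag{2.5}$$

## 3 The fSDE and the Free Euler–Maruyama Method

The coefficients in (1.1) are real functions acting by functional calculus. The *diffusion kernel* is $\sigma(x,y)=\sum_ib^i(x)c^i(y)$. We fix $T>0$ and a compact interval $\mathcal J$, and make three assumptions.

**(A1)** The functions $a,b^i,c^i$ are Lipschitz on $\mathcal J$, and $\sigma(x,y)=\sigma(y,x)$.

**(A2)** $(X_t)_{0\le t\le T}$ is an adapted, norm continuous, self-adjoint solution of (1.1), and the spectrum of each $X_t$ lies in the interior of $\mathcal J$.

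**(A3)** There is $\Lambda$ such that $|\sigma(x,y)^2-\sigma(x',y)^2|\le\Lambda\,|\sigma(y,y)|\,|x-x'|$ for all $x,x',y\in\mathcal J$.

The symmetry of $\sigma$ makes the diffusion term self-adjoint. For locally Lipschitz coefficients on $\mathbb R$, (A2) holds with a large $\mathcal J$ whenever $T$ is smaller than the lifetime of the solution constructed in [10].

**Lemma 3.1.** *(A3) follows from (A1) if $d=1$, if $c^i=b^i$ for all $i$, or if $\sigma(y,y)\neq0$ for all $y\in\mathcal J$.*

*Proof.* The last case is clear, since $\sigma^2$ is Lipschitz. If $c^i=b^i$, the Cauchy–Schwarz inequality gives $|\sigma(x,y)-\sigma(x',y)|\le C|x-x'|\sigma(y,y)^{1/2}$ and $|\sigma(x,y)+\sigma(x',y)|\le C\sigma(y,y)^{1/2}$. Multiplying these bounds gives (A3). If $d=1$, symmetry forces $\sigma(x,y)=\gamma b^1(x)b^1(y)$ with a constant $\gamma$, and the same argument applies. ∎

We extend the coefficients continuously to $\mathbb R$ by constants on either side of $\mathcal J$. Then (A1) and (A3) hold on $\mathbb R$. Theorem 6.1 will show that the extension is not seen by the method when $h$ is small.

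**Definition 3.1 (fEMM, [15]).** Let $h=T/m$ and $t_k=kh$. Put $\overline X_0=X_0$ and

$$\overline X_{k+1}=\overline X_k+h\,a(\overline X_k)+\sum_ib^i(\overline X_k)(W_{t_{k+1}}-W_{t_k})c^i(\overline X_k),\qquad 0\le k<m.$$

We shall work with a regularized equation. For $0<\varepsilon\le1$ convolve the coefficients with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Call the results $a_\varepsilon,b^i_\varepsilon,c^i_\varepsilon$, and their kernel $\sigma_\varepsilon$. Add to (1.1) the term $\varepsilon\,dW'_t$, where $W'$ is a second free Brownian motion, free from $\mathcal A$ in a larger algebra. Put

$$K(x,y)=\sigma_\varepsilon(x,y)^2+\varepsilon^2,\qquad s(x)=K(x,x)^{1/2}\ge\varepsilon .$$

**Lemma 3.2.** *There is $L\ge1$, independent of $\varepsilon$, such that on $\mathbb R$*

$$|a_\varepsilon|,\,|a_\varepsilon'|\le L,\qquad K(x,y)\le Ls(y),\qquad|\partial_xK(x,y)|\le Ls(y).\tag{3.1}$$

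*In particular $s\le L$ and $|s'|\le L$.*

*Proof.* We have $\varepsilon+|\sigma(y,y)|\le Cs(y)$ and $K=\sigma^2+O(\varepsilon)$. By (A3), $\sigma(x,y)^2\le C|\sigma(y,y)|$, which gives the bound on $K$. The derivative $\partial_xK=2\sigma_\varepsilon\partial_x\sigma_\varepsilon$ differs by $O(\varepsilon)$ from the mollification of $2\sigma\partial_x\sigma$. By (A3) this mollification is at most $\Lambda|\sigma(y,y)|+C\varepsilon$ in modulus. The last claim follows from $s(x)^2=K(x,x)$ and $s(x)s'(x)=(\partial_1K)(x,x)$. ∎

In Sections 4 and 5 and in Proposition 6.1 we use the regularized coefficients and drop the subscript $\varepsilon$. There, constants $C$, $O(\cdot)$ and $\asymp$ depend only on $L$, and from Section 5 on also on $T$. Constants $C_\varepsilon$ may depend on the regularized coefficients, but not on step sizes or distributions.

## 4 The Cauchy Transform of One Euler Step

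Let $Y$ be a self-adjoint element of a von Neumann subalgebra $\mathcal C$. Let $S,S'$ be standard semicircular elements such that $\mathcal C,S,S'$ are free. A step of length $0<\tau\le1$ is

$$Y^+=Y+\tau a(Y)+Z,\qquad Z=\sqrt\tau\Big(\sum_ib^i(Y)Sc^i(Y)+\varepsilon S'\Big).$$

Write $\mu=\mu_Y$, $\mu^+=\mu_{Y^+}$ and $\Gamma=(Y^+-z)^{-1}$ for $z\in\mathbb C^+$.

By the moment formula, $E_{\mathcal C}$ maps a word in $S,S'$ and functions of $Y$ to a function of $Y$ determined by $\mu$. The Neumann series and analytic continuation therefore give $E_{\mathcal C}\Gamma=g(Y)$. Here $g\in L^\infty(\mu)$ is analytic in $z$ and satisfies $|g|\le1/\operatorname{Im}z$ and $\operatorname{Im}g\ge0$. In particular $G_{\mu^+}(z)=\int g\,d\mu$, so $\mu^+$ depends only on $\mu$ and $\tau$. Put

$$\omega(x)=\int K(x,y)g(y)\,d\mu(y),\qquad\beta=a-\omega .$$

Define the real bounded function $v$ by $v(Y^+)=E[a(Y)+Z/(2\tau)\mid Y^+]$. It is the velocity of the spectrum when $\tau$ is increased. We write $\phi^{[1]}(x,y)=\frac{\phi(x)-\phi(y)}{x-y}$ for divided differences.

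**Lemma 4.1.** *We have*

$$\frac1{g(x)}=x-z+\tau\beta(x),\tag{4.1}$$

$$\int\frac{v(x)}{x-z}\,d\mu^+=\int\big(a-\tfrac12\omega\big)g\,d\mu.\tag{4.2}$$

*Suppose that $Y\in\mathcal C$ and $\tau$ are $C^1$ functions of a parameter. Let $u(Y)=E[\dot Y\mid Y]$ and $u^+(Y^+)=E[\dot Y^+\mid Y^+]$. Then*

$$\int\frac{u^+(x)}{x-z}\,d\mu^+=\int u\,(1+\tau\beta')\,g\,d\mu+\dot\tau\int\big(a-\tfrac12\omega\big)g\,d\mu.\tag{4.3}$$

*Moreover, there are real functions $e_1(x)$ and $e_2(x,y)$, bounded by $C_\varepsilon\sqrt\tau$, such that for all $\phi\in C^1(\mathbb R)$*

$$\int v\phi\,d\mu^+=\int(a+e_1)\phi\,d\mu^++\frac12\iint(K+e_2)\,\phi^{[1]}\,d\mu^+d\mu^+.\tag{4.4}$$

*Proof.* Abbreviate $b^j=b^j(Y)$ and $c^j=c^j(Y)$. For $P,Q\in\mathcal C$, (2.3) gives

$$\varphi(PSQ\Gamma)=-\sqrt\tau\sum_j\varphi(Q\Gamma b^j)\,\varphi(c^j\Gamma P),\qquad\varphi(PS'\Gamma)=-\sqrt\tau\,\varepsilon\,\varphi(\Gamma)\varphi(\Gamma P).\tag{4.5}$$

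This holds first for large $|z|$ and then on $\mathbb C^+$. On the right we may replace $\Gamma$ by $g(Y)$. Since $\sigma$ is symmetric, we obtain $\varphi(\psi(Y)Z\Gamma)=-\tau\int\psi\,\omega g\,d\mu$ for bounded $\psi$. Inserting this into $(Y+\tau a(Y)+Z-z)\Gamma=1$ proves (4.1). The case $\psi=1$ gives (4.2).

The left side of (4.3) is $\varphi(\dot Y^+\Gamma)$. Differentiating with respect to $\tau$ contributes $\dot\tau$ times (4.2). By (2.4), the derivative of $Y+\tau a(Y)$ with respect to $Y$ contributes $\int u(1+\tau a')g\,d\mu$. By (4.5) and (2.4), the derivatives of the factors $b^i(Y)$ contribute

$$-\tau\iint\partial_x\sigma(x,y)\,\sigma(x,y)\,u(x)g(x)g(y)\,d\mu(x)d\mu(y).$$

The factors $c^i(Y)$ contribute the same amount. These two terms add up to $-\tau\int u\,\omega'g\,d\mu$, which proves (4.3).

For $f'\in C_c^\infty$ define $\bar f$ by $\bar f(Y^+)=E[f(Y)\mid Y^+]$. Then

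$$\int\frac{\bar f(x)}{x-z}\,d\mu^+=\int fg\,d\mu,\qquad\|\bar f-f\|_{L^\infty(\mu^+)}\le\|f(Y)-f(Y^+)\|\le C_f\sqrt\tau .$$

The kernel $K$ is a finite sum of products $f_1(x)f_2(y)$ of such functions. Let $K+e_2$ be the corresponding sum of the $\bar f_1(x)\bar f_2(y)$, and let $a+e_1=\bar a$. For $\phi(x)=(x-z)^{-1}$ we have $\phi^{[1]}(x,y)=-\phi(x)\phi(y)$, so (4.4) is (4.2). Expansion at $z=\infty$ gives (4.4) for polynomials. These are dense in $C^1$ of any compact interval. ∎

Since $\operatorname{Im}\omega\ge0$, equation (4.1) extends $g$ to a smooth function on $\mathbb R$ with $\operatorname{Im}g>0$. The next lemma says that $g$ is close to a scalar resolvent, however near $z$ is to the real axis.

**Lemma 4.2.** *There is $\tau_*>0$, depending only on $L$, such that for $\tau\le\tau_*$ and each $z\in\mathbb C^+$ there is $w\in\mathbb C^+$ with the properties below. Write*

$$r(x)=\frac1{x-w},\qquad\xi=\operatorname{Re}w,\qquad s_*=s(\xi),\qquad H=\int s\operatorname{Im}g\,d\mu .$$

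*Let $I,R,N$ be the values of $I_\mu,R_\mu,N_\mu$ at $w$, let $I^+,R^+$ be the values of $I_{\mu^+},R_{\mu^+}$ at $z$, and put $B=1+s_*N$. Then:*

*(i) $\tau B^2\le C$, $\ |g-r|\le C\tau B|r|$, and $\int|\operatorname{Im}g-\operatorname{Im}r|\,d\mu\le C\tau BI$.*

*(ii) $I^+=(1+O(\tau B))\,I$ and $R=(1+O(\tau B))\,(R^++\tau s_*^2)$.*

*(iii) $|\operatorname{Re}z-\xi-\tau a(\xi)|\le C\tau s_*B$.*

*(iv) $\int s|g|\,d\mu\le CB$, $\ |\beta'|\le CB$, $\ |\operatorname{Im}\beta'|\le LH$, $\ H\le CI$, and $HN\le CBI$.*

*(v) $|\langle v\rangle_{\mu^+,z}|\le C\big(1+s_*^2|G_{\mu^+}(z)|\big)$.*

*Proof.* Put $\hat B=1+\int s|g|\,d\mu$. We first assume $\tau\hat B\le c_0$, where $c_0=c_0(L)$ is small, and remove this assumption at the end.

By (3.1), $|\beta'|\le L\hat B$ and $|\operatorname{Im}\beta'|\le LH$. Hence there is a unique real $\xi$ with $\xi+\tau\operatorname{Re}\beta(\xi)=\operatorname{Re}z$. Put $w=z-\tau\beta(\xi)$. Then $\operatorname{Re}w=\xi$ and $\operatorname{Im}w=\operatorname{Im}z+\tau\operatorname{Im}\omega(\xi)>0$. Equation (4.1) becomes

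$$\frac1{g(x)}=x-w+\tau\big(\beta(x)-\beta(\xi)\big).\tag{4.6}$$

Thus $|r/g-1|\le L\tau\hat B\le\frac12$. Since $|s(x)-s_*||r(x)|\le L$, we get $\hat B\asymp B$, and hence $|g-r|\le C\tau B|r|$. Taking imaginary parts in (4.6) gives

$$|\operatorname{Im}g-\operatorname{Im}r|\le C\tau B\operatorname{Im}r+C\tau H|r|.\tag{4.7}$$

We also have $\int|x-\xi|\operatorname{Im}r\,d\mu\le N\operatorname{Im}w=IRN$. Multiply (4.7) by $s$ and integrate. This yields $H\le CI(s_*+RN)+C\tau BH$, so for small $c_0$

$$H\le CI(s_*+RN).\tag{4.8}$$

By (2.1), $RN^2\le1$, so $HN\le CBI$. Integrating (4.7) now gives the last estimate in (i) and the first in (ii). Since $H\le LI^+$, (iv) follows.

Next multiply (4.7) by $|x-\xi|$ and use (4.8). We obtain $\int|x-\xi|\operatorname{Im}g\,d\mu\le CI(RN+\tau s_*)$. Because $|K(\xi,y)-s_*^2|\le Ls_*|y-\xi|$, this implies

$$\operatorname{Im}\omega(\xi)=s_*^2I^++O\big(I(s_*NR+\tau s_*^2)\big).\tag{4.9}$$

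The formula for $\operatorname{Im}w$ reads $IR=I^+R^++\tau\operatorname{Im}\omega(\xi)$. With (4.9) it gives the second estimate in (ii). In particular $N^2\le1/R\le C/(\tau s_*^2)$, that is, $\tau B^2\le C$.

From $|K(x,y)-K(x,\xi)||g(y)|\le Cs(x)$ we get

$$\omega(x)=K(x,\xi)\,G_{\mu^+}(z)+O(s(x)).\tag{4.10}$$

As $|G_{\mu^+}(z)|\le2N$, this gives $|\omega(\xi)|\le Cs_*B$, and (iii) follows. By (4.2) and the symmetry of $K$,

$$I^+\langle v\rangle_{\mu^+,z}=\int(a-\operatorname{Re}\omega)\operatorname{Im}g\,d\mu .$$

By (4.10) the modulus of this is at most $CI+|G_{\mu^+}(z)|\operatorname{Im}\omega(\xi)$. Now (v) follows from (4.9) and $|G_{\mu^+}(z)|NR\le2$.

It remains to remove the assumption. The function $\hat B$ is continuous on $\mathbb C^+$ and tends to $1$ as $\operatorname{Im}z\to\infty$. We have shown that $\tau\hat B\le c_0$ implies $\tau\hat B\le C\sqrt\tau$. If $\tau_*$ is small, the set $\{z:\tau\hat B\le c_0\}$ is therefore nonempty, closed and open. So it is all of $\mathbb C^+$. ∎

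By (i), $\tau B\le C\sqrt{\tau_*}$. We decrease $\tau_*$ whenever a term $C\tau B$ has to be small. Note also that $I^+\le2N\le C/(\varepsilon\sqrt\tau)$. Thus $\mu^+$ has a bounded density, and (2.2) applies to it.

## 5 fEMM with Variable Step Size

Let $0=\theta_0<\theta_1<\dots\le T$ be a grid with steps $\tau_j=\theta_{j+1}-\theta_j\le\tau_*$. Let $\mu_0$ be any compactly supported distribution, and let $\mu_{j+1}$ arise from $\mu_j$ by a step of length $\tau_j$. We denote the function $v$ of this step by $v_{j+1}$.

**Definition 5.1.** Let $n\ge0$ and $z\in\mathbb C^+$. The *characteristic* ending at $(n,z)$ is the sequence $z_n=z,z_{n-1},\dots,z_0$, where $z_j$ is the point $w$ constructed in Lemma 4.2 for $\mu_j$, $\tau_j$ and $z_{j+1}$. We put $\xi_j=\operatorname{Re}z_j$ and $s_j=s(\xi_j)$. We write $I_j,R_j,N_j$ for the values of $I_{\mu_j},R_{\mu_j},N_{\mu_j}$ at $z_j$, and $B_j=1+s_jN_j$.

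We need two elementary inequalities. For positive numbers $p_0,\dots,p_{n-1}$, comparison with $\int x^{-1/2}dx$ and $\int_0^1(x(1-x))^{-1/2}dx$ gives

$$\sum_j\frac{p_j}{(\sum_{k\ge j}p_k)^{1/2}}\le2\Big(\sum_jp_j\Big)^{1/2},\qquad\sum_j\frac{p_j}{(\sum_{k\le j}p_k)^{1/2}(\sum_{k\ge j}p_k)^{1/2}}\le\pi.\tag{5.1}$$

**Proposition 5.1.** *Every characteristic satisfies*

$$\sum_{j<n}\tau_jB_j^2\le C.\tag{5.2}$$

*Moreover, for $0\le i\le j\le n$,*

$$I_i\asymp I_j,\qquad R_i\asymp R_j+\sum_{i\le k<j}\tau_ks_k^2.\tag{5.3}$$

*Proof.* By Lemma 4.2(ii), any bound on $\sum\tau_jB_j$ implies (5.3). It suffices to prove (5.2) for $\theta_n\le T_0$, with some $T_0=T_0(L)\le1$. Indeed, if $\tau_*\le T_0/2$, a longer characteristic splits into at most $2T/T_0+1$ such pieces, and the initial distribution is arbitrary. In the rest of the proof all constants depend only on $L$.

We show by induction on $n$ that $\sum_{j<n}\tau_jB_j\le1$ for all characteristics, and obtain (5.2) on the way. The case $n=0$ is empty. Assume the claim for all lengths below $n$. A characteristic of length $n$ then has $\sum\tau_jB_j\le1+\tau_{n-1}B_{n-1}\le2$. So (5.3) holds for all characteristics of length at most $n$. Fix one of length $n$ and put $\ell=R_0^{1/2}$. From (2.1), (5.1) and (5.3) we get

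$$I_j\le\frac C\ell,\qquad\sum_{j<n}\tau_js_j^2R_j^{-1/2}\le C\ell,\qquad\sum_{j<n}\tau_js_jB_j\le C\ell.\tag{5.4}$$

Fix $j<n$ and $y\ge\operatorname{Im}z_j$. Mark by a tilde the quantities of the characteristic ending at $(j,\xi_j+iy)$. They also satisfy (5.3) and (5.4). Since $\tilde\xi_j=\xi_j$ and $a$ is Lipschitz, Lemma 4.2(iii), Gronwall's inequality and (5.4) give

$$|\xi_k-\tilde\xi_k|\le C(\ell+\tilde\ell),\qquad k\le j.$$

Also $\tilde R_j\ge R_j$, because $R_{\mu_j}$ increases in the vertical direction. Since $s$ is Lipschitz,

$$\ell^2\le C\Big(R_j+\sum_{k<j}\tau_ks_k^2\Big)\le C\Big(\tilde R_j+\sum_{k<j}\tau_k\tilde s_k^2\Big)+CT_0(\ell+\tilde\ell)^2\le C\tilde\ell^2+CT_0\ell^2 .$$

For small $T_0$ this gives $\ell\le C\tilde\ell$. Hence $I_{\mu_j}(\xi_j+iy)=\tilde I_j\le C/\ell$, and so

$$\frac1{R_{\mu_j}(\xi_j+iy)}\le\min\Big\{\frac1{R_j},\frac C{\ell y},\frac1{y^2}\Big\}\qquad\text{for all }y\ge\operatorname{Im}z_j .$$

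For every real $x$,

$$\int_{\operatorname{Im}z_j}^\infty\frac{dy}{(x-\xi_j)^2+y^2}\ge\frac1{|x-\xi_j|+\operatorname{Im}z_j}\ge\frac1{\sqrt2\,|x-z_j|}.$$

Integrating against $\mu_j$ and using $R_j\le C\ell^2$, we find

$$N_j\le C\int_0^\ell R_j^{-1/4}(\ell y)^{-3/4}\,dy+C\int_\ell^\infty\frac{dy}{y^2}\le CR_j^{-1/4}\ell^{-1/2}.$$

The middle estimate in (5.4) now gives $\sum\tau_js_j^2N_j^2\le C$. Thus $\sum\tau_jB_j^2\le C_1$ with $C_1=C_1(L)$. Finally $\sum\tau_jB_j\le(C_1T_0)^{1/2}\le1$ for small $T_0$, which closes the induction. ∎

As a first application we bound the velocity of the spectrum.

**Lemma 5.2.** *There is $c_1=c_1(L,T)>0$ such that, for $\mu_n$-a.e. $x$ and every $i<n$ with $\theta_n-\theta_i\le c_1s(x)$,*

$$|v_n(x)|\le C\big(1+s(x)(\theta_n-\theta_i)^{-1/2}\big).$$

*Proof.* Consider the characteristic ending at $(n,z)$ with $\operatorname{Re}z=x$, so that $s_n=s(x)$. By Lemma 4.2(iii),

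$$|s_{j+1}-s_j|\le C\tau_j(1+s_jB_j).$$

With (5.2) this implies $s_n\le C(s_j+\theta_n-\theta_j)$. For small $c_1$ we therefore have $s_n\le Cs_j$ for $i\le j<n$. The same inequality gives $s_{n-1}\le2s_n+C\tau_{n-1}\le Cs_n$.

By Lemma 4.2(i), $|G_{\mu_{j+1}}(z_{j+1})-G_{\mu_j}(z_j)|\le C\tau_jB_jN_j$. We sum over $i\le j<n$ and use (2.1), (5.2) and (5.3):

$$s_n|G_{\mu_n}(z)|\le s_nR_i^{-1/2}+C\sum_{i\le j<n}\tau_jB_j\,s_jN_j\le C(\theta_n-\theta_i)^{-1/2}+C.$$

Lemma 4.2(v) now gives the asserted bound for $\langle v_n\rangle_{\mu_n,z}$. Let $\operatorname{Im}z\downarrow0$. ∎

## 6 Convergence Results

### 6.1 Weak convergence of fEMM

**Definition 6.1.** For probability measures $\mu,\nu$ with quantile functions $q_\mu,q_\nu$, the $\infty$-Wasserstein distance is

$$d_\infty(\mu,\nu)=\sup_{0<p<1}|q_\mu(p)-q_\nu(p)|.$$

We have $d_\infty(\mu,\nu)\le\Delta$ if and only if

$$\int f(x-\Delta)\,d\nu\le\int f\,d\mu\le\int f(x+\Delta)\,d\nu\tag{6.1}$$

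for all nondecreasing $f$ with $f'\in C_c^\infty$. In particular $d_\infty$ is lower semicontinuous under weak convergence.

**Theorem 6.1.** *Assume (A1)–(A3). There are $C$ and $h_0>0$ such that for $h\le h_0$ the spectrum of every $\overline X_k$ lies in $\mathcal J$ and*

$$\max_{0\le k\le m}d_\infty\big(\mu_{X_{t_k}},\mu_{\overline X_k}\big)\le Ch.$$

*The constant $C$ depends only on $T$, $d$, $\Lambda$, the length of $\mathcal J$, and the supremum norms and Lipschitz constants of the coefficients on $\mathcal J$.*

We first compare two step sizes for the regularized equation.

**Proposition 6.1.** *Let $h=T/m\le\tau_*$ and $0<\varepsilon\le1$. For $M\in\mathbb N$ let $\nu_k^0$ and $\nu_k^1$ be the distributions at time $t_k$ of the regularized scheme started at $X_0$, with step sizes $h$ and $\delta=h/M$ respectively. If $M$ is large enough, depending on $h$ and $\varepsilon$, then $d_\infty(\nu_k^0,\nu_k^1)\le Ch$ for all $k$, where $C=C(L,T)$.*

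*Proof.* **Step 1: Interpolation.** For $\lambda\in[0,1]$ we cross each interval $[t_k,t_{k+1}]$ in $M+1$ steps. The first $M$ have lengths

$$\min\{\delta,(\lambda h-i\delta)_+\},\qquad i=0,\dots,M-1,$$

and the last has length $(1-\lambda)h$. Each step has its own pair $S,S'$, which does not depend on $\lambda$. All these elements are free from each other and from $X_0$. Steps of length zero do nothing.

Let $\nu_k^\lambda$ be the resulting distribution at time $t_k$. For $\lambda=0,1$ this agrees with the notation of the statement. The iterates are norm continuous in $\lambda$, and they are $C^1$ where $M\lambda\notin\mathbb Z$.

Fix such a $\lambda$ and discard the steps of length zero. We obtain a grid $(\theta_j)$ as in Section 5, with iterates $Y_j$ and distributions $\mu_j$. Call $j$ *moving* if $\theta_j=t_k+\lambda h$ for some $k$. For moving $j$ we have

$$\tau_{j-1}\le\delta,\qquad\dot\tau_{j-1}=h,\qquad\tau_j=(1-\lambda)h,\qquad\dot\tau_j=-h.$$

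All other steps have derivative zero, and two moving indices are never adjacent.

**Step 2: The velocity at a moving index.** Take $M$ so large that $2\delta\le c_1\varepsilon$. We claim that for moving $j$ and $\mu_j$-a.e. $x$

$$|v_j(x)|\le C\lambda^{-1/2}\big(1+s(x)\,\theta_{j+1}^{-1/2}\big).\tag{6.2}$$

Put $\rho=c_1s(x)\ge2\delta$, and let $\theta_i$ be the smallest grid point with $\theta_i\ge\theta_j-\rho$. There are three cases.

- If $\rho\ge\theta_j$, then $\theta_j-\theta_i=\theta_j\ge\lambda\theta_{j+1}$.
- If $\rho\le\lambda h$, then $\theta_j-\theta_i\ge\rho-\delta\ge\rho/2$.
- Otherwise $\theta_j-\theta_i\ge\max\{\lambda h,\rho-h\}\ge\lambda\rho/2$.

In each case $\frac\lambda2\min\{\rho,\theta_{j+1}\}\le\theta_j-\theta_i\le\rho$. So (6.2) follows from Lemma 5.2 and $s\le L$.

**Step 3: The error recursion.** Define $u_j$ by $u_j(Y_j)=E[\dot Y_j\mid Y_j]$. Put $\hat u_j=u_j-hv_j$ if $j$ is moving, and $\hat u_j=u_j$ otherwise. Let $U_j=\|\hat u_j\|_{L^\infty(\mu_j)}$, so that $U_0=0$.

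Fix a characteristic ending at $(n,z)$. In the step from $j$ to $j+1$ let $g,\omega,\beta,H$ be the objects of Section 4 at the point $z_{j+1}$. By (4.2) and (4.3),

$$\int\frac{\hat u_{j+1}(x)}{x-z_{j+1}}\,d\mu_{j+1}=\int\hat u_j(1+\tau_j\beta')g\,d\mu_j+hD_j.\tag{6.3}$$

Here $D_j=0$ unless $j$ is moving, in which case

$$D_j=\int v_j(1+\tau_j\beta')g\,d\mu_j-\int\big(a-\tfrac12\omega\big)g\,d\mu_j .$$

By Lemma 4.2(iv),

$$\int|\operatorname{Im}(\beta'g)|\,d\mu_j\le CB_jI_j+CHN_j\le CB_jI_j .$$

Take imaginary parts in (6.3), divide by $I_{j+1}$, and use Lemma 4.2(i) and (ii). This gives

$$|\langle\hat u_{j+1}\rangle_{\mu_{j+1},z_{j+1}}|\le|\langle\hat u_j\rangle_{\mu_j,z_j}|+C\tau_jB_jU_j+Ch\,\frac{|\operatorname{Im}D_j|}{I_j}.\tag{6.4}$$

**Step 4: The local defects.** Let $j$ be moving, and write $\tau=\tau_j$ and $(g\otimes g)(x,y)=g(x)g(y)$. Equation (4.1) shows that

$$g^{[1]}=-(1+\tau\beta^{[1]})\,g\otimes g .$$

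We apply (4.4) to the preceding short step, with $\phi=g$. The leading terms of $D_j$ cancel, and there remains

$$D_j=\tau\int v_j\beta'g-\frac\tau2\iint K\beta^{[1]}\,g\otimes g+\int e_1g-\frac12\iint e_2(1+\tau\beta^{[1]})\,g\otimes g.\tag{6.5}$$

All integrals are with respect to $\mu_j$, and $|e_1|,|e_2|\le C_\varepsilon\sqrt\delta$.

We bound the imaginary part of each product by the sum of the terms in which one factor is replaced by the modulus of its imaginary part and the others by their moduli. The bounds on $\beta'$ in Lemma 4.2(iv) also hold for $\beta^{[1]}$.

By (6.2), the first term of (6.5) contributes at most

$$C\tau\lambda^{-1/2}\big(B_jI_j+HN_j+\theta_{j+1}^{-1/2}B_jH\big).$$

Here $HN_j\le CB_jI_j$, and $B_jH=H+s_jHN_j\le CI_j(1+s_j^2N_j)$.

Since $K(x,y)\le L\min\{s(x),s(y)\}$, the second term contributes at most

$$C\tau(B_j^2I_j+HN_jB_j)\le C\tau B_j^2I_j .$$

The last two terms contribute at most

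$$C_\varepsilon\sqrt\delta\,(I_j+I_jN_j+\tau HN_j^2)\le C_\varepsilon\sqrt\delta\,I_j(1+N_j)\le C_\varepsilon\sqrt{\delta/\tau}\,I_j,$$

because $1+N_j\le B_j/\varepsilon\le C/(\varepsilon\sqrt\tau)$. Altogether

$$\frac{|\operatorname{Im}D_j|}{I_j}\le C\lambda^{-1/2}\tau_j\Big(B_j^2+\frac{1+s_j^2N_j}{\theta_{j+1}^{1/2}}\Big)+\frac{C_\varepsilon}{\sqrt{M(1-\lambda)}}.\tag{6.6}$$

We now sum over $j<n$. We have $\sum\tau_jB_j^2\le C$ by (5.2), and $\sum\tau_j\theta_{j+1}^{-1/2}\le2\sqrt T$. Put $p_j=\tau_js_j^2$. Then $\theta_{j+1}\ge L^{-2}\sum_{k\le j}p_k$, and $N_j\le C(\sum_{j\le k<n}p_k)^{-1/2}$ by (2.1) and (5.3). So the second inequality in (5.1) gives $\sum\tau_js_j^2N_j\theta_{j+1}^{-1/2}\le C$.

There are at most $m$ moving indices. If $M$ is so large that $mC_\varepsilon\le\sqrt M$, we obtain

$$\sum_{j<n}\frac{|\operatorname{Im}D_j|}{I_j}\le C\kappa(\lambda),\qquad\kappa(\lambda)=\lambda^{-1/2}+(1-\lambda)^{-1/2}.$$

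**Step 5: Conclusion.** Sum (6.4) along the characteristic, and apply the Cauchy–Schwarz inequality and (5.2). The resulting bound does not depend on $z$, so (2.2) gives

$$U_n\le C\Big(\sum_{j<n}\tau_jU_j^2\Big)^{1/2}+Ch\,\kappa(\lambda).$$

After squaring, Gronwall's inequality yields $U_n\le C_2h\kappa(\lambda)$ for all $n$, with $C_2=C_2(L,T)$.

If $\theta_n=t_k$, then $n$ is not moving and $\hat u_n=u_n$. By (2.4),

$$\frac d{d\lambda}\int f\,d\nu_k^\lambda=\int f'u_n\,d\nu_k^\lambda .$$

Put $\Delta(\lambda)=C_2h\int_0^\lambda\kappa$, and let $f$ be as in (6.1). Then $\int f(x-\Delta(\lambda))\,d\nu_k^\lambda$ is nonincreasing in $\lambda$, and $\int f(x+\Delta(\lambda))\,d\nu_k^\lambda$ is nondecreasing. Hence $d_\infty(\nu_k^0,\nu_k^1)\le\Delta(1)=4C_2h$. ∎

*Proof of Theorem 6.1.* Fix $h\le\tau_*$. Let $\varepsilon\to0$, and choose $M=M(\varepsilon)\to\infty$ large enough for Proposition 6.1. By Lemma A.1, $\nu_k^0\to\mu_{\overline X_k}$ and $\nu_k^1\to\mu_{X_{t_k}}$ weakly. The estimate follows by lower semicontinuity.

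The supports of two measures are within Hausdorff distance $d_\infty$ of each other. By (A2) and norm continuity, the spectra of the $X_t$ keep a positive distance from $\partial\mathcal J$. For small $h$ the spectrum of $\overline X_k$ therefore lies in $\mathcal J$. ∎

**Corollary 6.1.** *Assume (A1)–(A3) and $h\le h_0$. Then for all $k$:*

*(a) $|\varphi(f(X_{t_k}))-\varphi(f(\overline X_k))|\le C\operatorname{Lip}(f)\,h$ for every Lipschitz function $f$ on $\mathcal J$.*

*(b) The Hausdorff distance between the spectra of $X_{t_k}$ and $\overline X_k$ is at most $Ch$.*

*(c) If $\sigma(x,x)\ne0$ on $\mathcal J$ and $k\ge1$, the distribution functions of $X_{t_k}$ and $\overline X_k$ differ uniformly by at most $Ch/\sqrt{t_k}$. Here $C$ also depends on $\min_{\mathcal J}|\sigma(x,x)|$.*

*Proof.* Parts (a) and (b) are immediate from Theorem 6.1. In (c), $s$ is bounded below uniformly for small $\varepsilon$. By (2.1) and (5.3), every characteristic then satisfies $I_n\le CR_0^{-1/2}\le C\theta_n^{-1/2}$. So $\nu_k^1$ has a density bounded by $Ct_k^{-1/2}$, and so does its weak limit $\mu_{X_{t_k}}$. Combine this with Theorem 6.1. ∎

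*Remark.* Functions in the Wiener spaces of [15] are Lipschitz, and (A3) is automatic for $d=1$. Thus part (a) contains [15, Theorem 6.3].

### 6.2 Strong convergence up to conjugation

**Corollary 6.2.** *Assume (A1)–(A3) and $h\le h_0$, and let $\mathcal A$ be a factor. Then there are unitaries $V_k\in\mathcal A$ with*

$$\max_{0\le k\le m}\|X_{t_k}-V_k\overline X_kV_k^*\|\le Ch.$$

*Proof.* We use the standard Weyl-type argument, see [8]. The factor $\mathcal A$ is of type $\mathrm{II}_1$. Split $(0,1)$ into finitely many intervals on which both quantile functions oscillate by at most $h$, and pick a point $p_l$ in the $l$-th interval.

There are two partitions of unity into projections $P_l$ and $Q_l$, where $\varphi(P_l)=\varphi(Q_l)$ is the length of the $l$-th interval, such that

$$\Big\|X_{t_k}-\sum_lq_{X_{t_k}}(p_l)P_l\Big\|\le h,\qquad\Big\|\overline X_k-\sum_lq_{\overline X_k}(p_l)Q_l\Big\|\le h .$$

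Projections of equal trace in a finite factor are equivalent. So there is a unitary $V_k$ with $V_kQ_lV_k^*=P_l$ for all $l$. Now apply Theorem 6.1. ∎

## 7 Examples

### 7.1 Free Ornstein–Uhlenbeck Equation

Consider $dX_t=\alpha X_t\,dt+dW_t$ with $X_0=1$ and $\alpha\ne0$. Then $\varphi(X_T)=e^{\alpha T}$ and $\varphi(\overline X_m)=(1+\alpha h)^m$. These differ by an amount of exact order $h$. So the order in Theorem 6.1 is optimal, even for linear equations.

### 7.2 Geometric Brownian Motions and the Free CIR Process

The geometric Brownian motion and the CIR process simulated in [15] have kernels $\sqrt{xy}$ and a positive multiple of $\sqrt x+\sqrt y$. Suppose the solution is positive and invertible on $[0,T]$. Then Lemma 3.1 and Theorem 6.1 apply with some $\mathcal J\subset(0,\infty)$. For small $h$ the iterates are positive, so fEMM is well defined, and both edges of the spectrum converge with order one.

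Next we show that the conjugation in Corollary 6.2 is needed. Consider

$$dX_t=X_t\,dW_t+dW_t\,X_t,\qquad X_0=1.$$

For small $T$, (A1)–(A3) hold with $\mathcal J=[\frac12,\frac32]$. Put $F_k=X_{t_k}-\overline X_k$, $\Delta W=W_{t_{k+1}}-W_{t_k}$ and $A_t=X_t-X_{t_k}$. For small $h$,

$$F_{k+1}=F_k+(F_k\Delta W+\Delta WF_k)+\int_{t_k}^{t_{k+1}}(A_t\,dW_t+dW_t\,A_t).$$

The three terms are orthogonal by (2.5), since $A_t$ is orthogonal to $\mathcal A_{t_k}$. As $\varphi(X_t)=1$, (2.5) also gives $\|A_t\|_2^2\ge4(t-t_k)$. The last term therefore has squared norm at least $4h^2$. Hence

$$\|X_T-\overline X_m\|_2\ge2\sqrt{Th}.$$

### 7.3 An Equation without Condition (A3)

Let $X_0^2=1$ and $\varphi(X_0)=0$, and consider

$$dX_t=-X_t\,dt+dW_t-X_t\,dW_t\,X_t .$$

Here $\sigma(x,y)=1-xy$, so (A3) fails at $y=\pm1$. We have $\varphi(X_t)=0$. By the product rule, $Q_t=X_t^2-1$ satisfies

$$dQ_t=\big(-Q_t+\varphi(Q_t)X_t^2\big)dt-Q_t\,dW_t\,X_t-X_t\,dW_t\,Q_t,\qquad Q_0=0.$$

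Gronwall's inequality in $L_2(\varphi)$ gives $Q_t=0$. So the solution is global, and (A1) and (A2) hold with $\mathcal J=[-2,2]$.

Put $\overline Q_k=\overline X_k^2-1$. For smooth cut-offs of the coefficients, fEMM has strong order $\frac12$ in operator norm [16]. For small $h$ the iterates thus have spectrum in $\mathcal J$, and $\|\overline Q_k\|\le C\sqrt h$. Also $\varphi(\overline X_k)=0$.

Let $Z=\Delta W-\overline X_k\Delta W\overline X_k$ and

$$P=E_{\mathcal A_{t_k}}Z^2=h\big(1+\varphi(\overline X_k^2)\overline X_k^2\big)\ge h .$$

Squaring $\overline X_{k+1}=(1-h)\overline X_k+Z$ gives the orthogonal decomposition

$$\overline Q_{k+1}=\Big[(1-h)\overline Q_k+h\varphi(\overline Q_k)\overline X_k^2+h^2\overline X_k^2\Big]+(1-h)(\overline X_kZ+Z\overline X_k)+(Z^2-P).$$

The two non-crossing pairings of four points give $\varphi(Z^4)=2\varphi(P^2)$. So $\|Z^2-P\|_2^2=\varphi(P^2)\ge h^2$. For small $h$ it follows that

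$$\|\overline Q_{k+1}\|_2^2\ge(1-Ch)\|\overline Q_k\|_2^2+\tfrac12h^2,$$

and hence $\|\overline Q_m\|_2^2\ge ch$ for some $c>0$. The function $f(x)=|x^2-1|$ is Lipschitz on $\mathcal J$, and

$$\varphi(f(\overline X_m))-\varphi(f(X_T))=\varphi(|\overline Q_m|)\ge\frac{\|\overline Q_m\|_2^2}{\|\overline Q_m\|}\ge c'\sqrt h .$$

Thus Theorem 6.1 and Corollary 6.1(a) are false without (A3), even for polynomial coefficients.

## 8 Conclusions

Under (A1)–(A3), fEMM approximates every quantile of the spectral distribution with order one, and this order is optimal. The strong error can be of the larger size $h^{1/2}$, but in a factor a unitary conjugation reduces it to order $h$. These results concern the method in the von Neumann algebra. We have not estimated the additional error caused by simulating it with random matrices of finite size.

## Appendix A. Removal of the Regularization

**Lemma A.1.** *Assume (A1) and (A2). Let $Y_j^{\varepsilon,\delta}$ be the regularized scheme with constant step size $\delta\le1$, started at $X_0$ and driven by the increments of $W$ and $W'$. Then, up to time $T$,*

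$$\|Y_k^{\varepsilon,h}-\overline X_k\|_2\le C\varepsilon,\qquad\|Y_j^{\varepsilon,\delta}-X_{j\delta}\|_2\le C(\varepsilon+\sqrt\delta).$$

*Proof.* This is the argument of [15, Theorem 6.1] with an added perturbation. For self-adjoint $A,A'$ there is a probability measure $\pi$ on $\mathbb R^2$ with $\pi(E\times F)=\varphi(1_E(A)1_F(A'))$. For Lipschitz $f$ it gives

$$\|f(A)-f(A')\|_2^2=\int|f(x)-f(y)|^2\,d\pi\le\operatorname{Lip}(f)^2\,\|A-A'\|_2^2 .$$

The extended coefficients are bounded and Lipschitz, and they differ uniformly by $O(\varepsilon)$ from their mollifications. By (2.5), $\|X_t-X_r\|_2\le C|t-r|^{1/2}$.

Write the scheme as an integral equation with piecewise constant integrands and subtract (1.1). By (2.5), the squared errors $\gamma_j=\|Y_j^{\varepsilon,\delta}-X_{j\delta}\|_2^2$ satisfy

$$\gamma_j\le C(\varepsilon^2+\delta)+C\delta\sum_{i<j}\gamma_i .$$

Gronwall's inequality gives the second estimate. The first is proved in the same way, without the additive term $C\delta$, since both schemes use the same grid. ∎

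Convergence in $L_2(\varphi)$ implies weak convergence of the spectral distributions, by the Lipschitz estimate in this proof.
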